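# THE LAW OF THE FEW WITH HETEROGENEOUS CONTENTS AND USERS: A PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

***Abstract***— *Zhang, Park and van der Schaar found that, among identical users, the law of the few disappears whenever contents are imperfect substitutes, with CES parameter $\rho<1$. We show that when production costs differ, their game can have a phase transition at an interior value of $\rho$. We assume that the marginal benefit of contents decays like $t^{-\sigma}$ with $\sigma\ge1$, and that links are affordable to a positive fraction of the $n$ users. If talent (inverse cost) has a power tail of index $\alpha$, the critical value is $\rho^*=\alpha/(1+\alpha)$. Below it, we determine the number of influencers, up to constant factors, in every Nash equilibrium, pure or mixed. This number is linear in $n$ if $\alpha\sigma>1$ and sublinear otherwise. Above $\rho^*$, it is bounded in every equilibrium if $\alpha\sigma\le1$. With logarithmic benefits and costs uniform on $(0,\bar c]$, it falls from order $n/(\log n)^{(1-\rho)/(1-2\rho)}$ to order one as $\rho$ crosses $1/2$, and the limiting share of optimal welfare jumps from $0$ to $1/2$. Below $1/2$, audiences in this example obey Zipf's law up to logarithmic factors. For $\sigma>1$ and independent power-tailed talents with a bounded density, $\rho^*$ is also the threshold for the existence of a pure equilibrium.*

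## I. INTRODUCTION

Attention in online social networks (OSNs) is very unevenly distributed. A small part of the population supplies most of what the others read, and audience sizes span many orders of magnitude [1]. A theory of strategic network formation should explain when self-interested users create such a network, how many influencers it has, and how large their audiences are.

Galeotti and Goyal [2] addressed the first question by combining unilateral link formation [3] with local public goods [4]. When contents are perfect substitutes, their strict equilibria obey *the law of the few*: a vanishing fraction of users supplies everybody else. Kinateder and Merlino [5] extended this theory to users with different costs or valuations, keeping perfect substitutability.

Zhang, Park and van der Schaar [6] introduced a taste for variety through the preferences of Dixit and Stiglitz [7]. Every user then produces something. Contents received from subscribers discourage an influencer's own production, which limits his audience. For identical users and pure strategies, [6] concludes that the number of influencers is proportional to the population for every $\rho<1$. Heterogeneous users are left there as an open problem. Later work treats indirect transmission [8] and informational complementarities, under which the law can also fail [9]. These results suggest that concentrated attention depends on contents being redundant, which is hard to reconcile with actual OSNs.

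A separate literature derives heavy-tailed degrees from exogenous quality and a prescribed linking rule. It includes fitness models [10], their winner-takes-all phase [11], and the quality-based model of [12], which yields Zipf's law. Production is not chosen in those models. The idea that markets magnify differences in talent goes back to Rosen [13].

We keep the game of [6] and let production costs differ. Under Assumptions 1 and 2 below, we obtain the following results.

(1) **Number of influencers.** A single balance condition constrains every Nash equilibrium, pure or mixed. It gives moment conditions on talent under which the law of the few holds in all equilibria, or in none (Theorem 2). For power-tailed talent it gives a phase diagram with explicit orders of growth (Theorem 3). In particular, with the benefit function used in [6] and costs uniform on $(0,\bar c]$, the law of the few holds for *every* $\rho\in(0,1)$.

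(2) **Audiences.** For power-tailed talent with $\rho<\rho^*$ and $\alpha\sigma>1$, every equilibrium has a power-law distribution of audiences with tail exponent $\alpha\sigma$ (Theorem 4).

(3) **Pure equilibria.** For almost every cost vector, pure equilibria have boundedly many influencers. With independent power-tailed talents of bounded density, they exist with probability tending to $0$ below $\rho^*$. If $\sigma>1$, the probability tends to $1$ above $\rho^*$ (Theorem 5). Mixed strategies are therefore an essential part of the problem.

(4) **Social optimum.** For $\sigma=1$ and power-tailed talent, the number of influencers determines the limiting share of optimal welfare (Theorem 6).

We borrow the crowding-out mechanism from [6] and the device of redirecting a link to a larger producer from [2], [6]. The main new step shows that all influencers produce comparable amounts, however unequal their talents and however they randomize.

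Section II presents the model, Section III the equilibrium results, and Section IV the welfare result. Section V lists the cases left open. Most proofs are in the appendices.

## II. SYSTEM MODEL

Each user $i\in N=\{1,\dots,n\}$ chooses an amount $x_i\ge0$ of contents and a set $S_i\subseteq N\setminus\{i\}$ of users to whom he subscribes. Two users are friends if at least one subscribes to the other, and $N_i$ denotes the set of $i$'s friends. His utility is

$$u_i=v\Big(\Big[x_i^\rho+\sum_{j\in N_i}x_j^\rho\Big]^{1/\rho}\Big)-c_ix_i-\gamma|S_i|,\tag{1}$$

where $0<\rho<1$ and $\gamma>0$. This is the game of [6] with individual costs $c_i>0$.

Put $y_i=x_i^\rho$, $V(t)=v(t^{1/\rho})$ and $\beta=(1-\rho)/\rho$. We call $y_i$ the *production* and $a_i=\rho/c_i$ the *talent* of user $i$. Then

$$u_i=V\Big(y_i+\sum_{j\in N_i}y_j\Big)-\frac{\rho\,y_i^{1+\beta}}{a_i}-\gamma|S_i|,\tag{2}$$

and the marginal cost of production is $y_i^\beta/a_i$. Let $W(a)=\max_y\{V(y)-\rho y^{1+\beta}/a\}$ be the utility of an isolated user. The following assumptions are in force throughout.

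*Assumption 1*: $V$ is twice continuously differentiable on $[0,\infty)$, with $V(0)=0$ and $V''<0$. As $t\to\infty$, $V'(t)\to0$ and $-t^{\sigma+1}V''(t)\to\sigma\kappa$, for some $\sigma\ge1$ and $\kappa>0$.

*Assumption 2*: There are constants $0<\underline a<A$ and $\theta>0$ such that all talents are at least $\underline a$, at least $\theta n$ users have talent at most $A$, and $W(A)+\gamma<V(\infty)$. Users with talent at most $A$ are called *ordinary*.

Concavity of $V$ is Assumption 3 of [6]. The example of [6], $V(t)=\rho^{-1}\log(1+t)$, has $\sigma=1$. We do not impose the condition $v'(0)<\infty$ of [6], which fails whenever $V$ is concave and increasing. The inequality in Assumption 2 says that an ordinary user would pay for a sufficiently productive friend. It is automatic when $\sigma=1$.

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The letter $\eta$ denotes small positive constants. Unless stated otherwise, constants depend only on $V,\rho,\gamma,\underline a,A,\theta$. They do not depend on $n$, the talents, or the equilibrium. Assumption 1 gives $V'(t)\sim\kappa t^{-\sigma}$, and hence

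$$V'(t)\asymp(1+t)^{-\sigma},\qquad V(t+s)-V(t)\lesssim\log(1+s/t).\tag{3}$$

If $\sigma>1$, then $V$ is bounded, and we fix $A_0$ with $W(A_0)>V(\infty)-\gamma$. A user of talent at least $A_0$ then never subscribes.

An *equilibrium* is a Nash equilibrium in pure or mixed strategies. A user *plays* $(y,S)$ if this pair lies in the support of his strategy. By choosing $S$, user $i$ receives the random amount

$$Z_i(S)=\sum_{j\ne i}y_j\,\mathbf 1\{j\in S\text{ or }i\in S_j\},$$

whose terms are independent.

**Lemma 1.** *An equilibrium exists. Every equilibrium has finite support, and whenever $i$ plays $(y,S)$,*

$$y^\beta=a_i\,\mathbb E V'(y+Z_i(S))>0.\tag{4}$$

*Proof*: Productions above $(a_iV'(0))^{1/\beta}$ are strictly dominated. Once they are removed, strategy sets are compact metric spaces and utilities are continuous. Every such game has a mixed equilibrium [14]. For each $S$, expected utility is strictly concave in $y$ with positive derivative at $0$, so its unique maximizer solves (4). ■

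## III. EQUILIBRIUM ANALYSIS

### *A. Definitions and basic properties*

Fix an equilibrium. Let $D_j$ be the number of users who subscribe to $j$, and let $d_j=\mathbb ED_j$ be his *audience*. Let $\mu_j=\mathbb EZ_j(\emptyset)$ be the expected production of his subscribers.

**Definition 1 (Influencer).** User $j$ is an influencer if $d_j>0$, or equivalently $\mu_j>0$. The number of influencers is denoted by $M$. The *law of the few* holds along a sequence of equilibria if $M/n\to0$ while the expected number of subscriptions is of order $n$.

Let $H$ be the largest production that anybody plays, and put $T=H^{\sigma+\beta}$. The first lemma limits the effect of randomization: a user who sometimes produces much always does so.

**Lemma 2.** *For each $\delta\in(0,1]$ there is a constant $\delta'>0$ with the following property. If user $i$ plays some production $y\ge\delta H$, then $a_i\ge\delta'H^\beta(H+\mu_i)^\sigma$, and every production he plays is at least $\delta'H$.*

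**Lemma 3.** *Every production played by an influencer is $\asymp H$. There is an integer constant $L$ such that nobody plays more than $L$ subscriptions.*

*Proof*: See Appendix A. ■

Among influencers, greater talent therefore cannot lead to much greater production. It must instead be offset by more contents arriving from subscribers. The next theorem quantifies this and identifies $T$ as the talent needed to become an influencer.

**Theorem 1.** *There are constants $K,T_0\ge1$ such that every equilibrium has the following properties.*

*(1) $1\lesssim T\le K\max_ja_j$. Every influencer has $a_j\ge T/K$ and $\mu_j/H\lesssim(a_j/T)^{1/\sigma}$.*

*(2) Every user with $a_j\ge KT$ is an influencer, with $d_j\ge1$ and $\mu_j/H\asymp(a_j/T)^{1/\sigma}$.*

*(3) If $i$ plays $(y,S)$ with $S\neq\emptyset$, then $a_i\le KT$ and $y/H\asymp(a_i/T)^{1/\beta}$.*

*(4) If $T\ge T_0$, every ordinary user subscribes with probability one.*

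*Proof*: See Appendix A. ■

The flow of contents from subscribers to influencers can be counted at either end:

$$B\triangleq\frac1H\sum_j\mu_j=\frac1H\sum_i\mathbb E\big[y_i|S_i|\big].\tag{5}$$

**Corollary 1 (Balance condition).** *In every equilibrium,*

$$\sum_{a_j\ge KT}(a_j/T)^{1/\sigma}\;\lesssim\;B\;\lesssim\sum_{a_j\ge T/K}(a_j/T)^{1/\sigma},\tag{6}$$

$$\mathbf 1\{T\ge T_0\}\,nT^{-1/\beta}\;\lesssim\;B\;\lesssim\sum_{a_i\le KT}(a_i/T)^{1/\beta}.\tag{7}$$

*In particular $B\lesssim n$. If $\sigma>1$, then also $B\lesssim nT^{-1/\beta}$.*

*Proof*: Apply Statements (1) and (2) of Theorem 1 to the first sum in (5). Apply Statements (3) and (4), together with $|S_i|\le L$, to the second. If $\sigma>1$, only users with talent below $A_0$ subscribe. ■

### *B. The number of influencers and their audiences*

Whenever talents are drawn independently from a distribution, we take it to be supported in $[\underline a,\infty)$ with $\mathbb P(a\le A)>\theta$. Assumption 2 then holds almost surely for large $n$.

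**Theorem 2.** *Let talents be drawn independently from a distribution with unbounded support. Almost surely, the following statements hold uniformly over all equilibria as $n\to\infty$.*

*(1) If $\mathbb E\,a^{1/\sigma}=\infty$, the law of the few holds.*

*(2) If $\mathbb E\,a^{1/\sigma}<\infty$ and $\mathbb E\,a^{1/\beta}<\infty$, then $M/n$ is bounded away from zero.*

*Thus, for $\rho\le1/(1+\sigma)$, the law of the few holds if and only if $\mathbb E\,a^{1/\sigma}=\infty$.*

*Proof*: See Appendix B. ■

To obtain orders of growth, we specify the tail of talent.

**Definition 2 (Tail index).** Talents $a_1\ge\dots\ge a_n$ have tail index $\alpha>0$, with constant $\lambda$, if

$$\lambda^{-1}(n/j)^{1/\alpha}\le a_j\le\lambda(n/j)^{1/\alpha}\quad\text{for all }j.\tag{8}$$

Under (8), constants may also depend on $\alpha$ and $\lambda$.

Independent talents with $\mathbb P(a>t)\asymp t^{-\alpha}$ for large $t$ satisfy (8) with probability at least $1-\varepsilon$, for some $\lambda(\varepsilon)$ independent of $n$. Indeed, uniform order statistics can be written as $\Gamma_j/\Gamma_{n+1}$, where $\Gamma_j$ is the $j$th partial sum of independent unit exponentials. The sequence $\Gamma_j/j$ is almost surely bounded above and away from zero. Costs uniform on $(0,\bar c]$ give $\alpha=1$.

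Put

$$p=\frac1{\alpha\beta}=\frac{\rho}{\alpha(1-\rho)},\qquad q=\frac1{\alpha\sigma},\qquad\rho^*=\frac{\alpha}{1+\alpha}.\tag{9}$$

Then $p<1$ if and only if $\rho<\rho^*$. The same inequality appears as a finite-mean condition in trade models with Dixit–Stiglitz preferences and Pareto productivity [15]. Our main result shows that it separates two phases of network formation.

**Theorem 3.** *Suppose that talents have tail index $\alpha$ and that $n$ is sufficiently large. In every equilibrium, the expected number of subscriptions is $\asymp n$, and the number of influencers has the following order.*

| | $\alpha\sigma>1$ | $\alpha\sigma=1$ | $\alpha\sigma<1$ |
|---|---|---|---|
| $\rho<\rho^*$ | $n$ | $n/(\log n)^{1/(1-p)}$ | $n^{(1-p)/(q-p)}$ |
| $\rho>\rho^*$ | $1$ or $n$, provided $\sigma>1$ | $1$ | $1$ |

*The entry "$1$ or $n$" means that each equilibrium has $M\le C$ or $M\ge n/C$.*

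*Proof*: See Appendix B. ■

The threshold has a simple explanation. If only the top $M$ users are influencers, an ordinary subscriber produces a fraction of order $(M/n)^p$ of what an influencer produces. The marginal influencer can thus absorb about $(n/M)^p$ ordinary subscribers. If all influencers were like him, they could jointly absorb about $n(M/n)^{1-p}$. Concentration reduces this capacity when $p<1$ and increases it when $p>1$. Identical users correspond formally to $\alpha=\infty$ and $\rho^*=1$, which accounts for the discontinuity between [2] and [6].

The balance condition also determines audiences.

**Theorem 4.** *Suppose that talents have tail index $\alpha$, that $\rho<\rho^*$, and that $n$ is sufficiently large. There is a constant $\eta>0$ such that every equilibrium has the following properties.*

*(1) If $\sigma>1$ or $\alpha\sigma>1$, then for $j\le\eta M$,*

$$d_j\asymp\frac{n\,j^{-q}}{\sum_{i\le n}i^{-q}}.\tag{10}$$

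*(2) If $\sigma=\alpha=1$, then for $j\le\eta M$,*

$$\frac{n}{j(\log n)^{1/(1-p)}}\lesssim d_j\lesssim\frac n{j\log n}.$$

*(3) If $\alpha\sigma>1$, then $\mathbb E\,\#\{j:D_j\ge k\}\asymp nk^{-\alpha\sigma}$ for $1\le k\le\eta n^q$.*

*Proof*: See Appendix B. ■

Statement (2) is Zipf's law up to logarithmic factors. It applies to the benefit function of [6] with uniform costs. In (10), the exponent of the rank-size law does not involve $\rho$, although the number of influencers may.

### *C. Equilibria in pure strategies*

In the two-level profiles of [6], many influencers produce exactly the same amount. Such ties do not survive a generic perturbation of costs.

**Theorem 5.** *(1) For Lebesgue-almost every talent vector satisfying Assumption 2, every pure equilibrium has $M\le(L+1)^3$.*

*Now let talents be independent with a bounded density, and let $t^\alpha\mathbb P(a>t)$ have a finite positive limit.*

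*(2) If $\rho<\rho^*$, the probability that a pure equilibrium exists tends to $0$.*

*(3) If $\rho>\rho^*$ and $\sigma>1$, then with probability tending to $1$ there is a strict equilibrium in which the most talented user is the only influencer and all ordinary users subscribe to him.*

*Proof*: See Appendix C. ■

The network in Statement (3) is a star on a positive fraction of the users, with the remaining users isolated. It realizes the alternative "$1$" in the lower left cell of Theorem 3. The other alternative can occur in the same game.

**Proposition 1.** *Suppose $\sigma>1$, $\alpha\sigma>1$ and $\rho>\rho^*$. Draw each talent independently, from the uniform distribution on $[\underline a,A]$ with probability $1-\varepsilon$, and from the Pareto distribution of index $\alpha$ on $[A,\infty)$ otherwise. For every sufficiently small $\varepsilon>0$, with probability tending to $1$, the game has both an equilibrium with $M=1$ and an equilibrium with $M\ge\eta(\varepsilon)n$.*

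*Proof*: See Appendix C. ■

## IV. SOCIAL OPTIMUM

Social welfare is the expected sum of utilities. When benefits grow logarithmically, its leading term can be read off from the number of influencers.

**Theorem 6.** *Let $\sigma=1$, and let $a_1$ be the largest talent.*

*(1) Optimal welfare per user is $V((na_1)^\rho)+O(1)$. In every equilibrium, welfare per user is $V(H)+O(1)$.*

*(2) If talents have tail index $\alpha$, then, uniformly over equilibria,*

$$\frac{\text{equilibrium welfare}}{\text{optimal welfare}}=\frac1{1+\alpha}\Big(1-\frac{\log M}{\log n}\Big)+o(1).\tag{11}$$

*Proof*: See Appendix D. ■

For $\alpha=1$, Theorem 3 shows that this ratio tends to $0$ if $\rho<1/2$ and to $1/2$ if $\rho>1/2$.

Statement (1) also corrects Theorem 5 of [6], which asserts that a symmetric profile is optimal for identical users. With common production $y$ and degree $d$, welfare per user is at most $V((1+d)y)-\rho y^{1/\rho}/a-\gamma d/2$. For $\sigma=1$ this is bounded in $y$ and $d$, whereas the optimum per user tends to infinity.

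## V. CONCLUSION AND FUTURE RESEARCH

A taste for variety is compatible with the law of the few. Under our assumptions, the concentration of attention is governed by the substitutability of contents, the rate of satiation, and the tail of talent.

Several cases remain open. Theorem 3 does not cover the critical value $\rho=\rho^*$, or the case $\sigma=1<\alpha$ with $\rho>\rho^*$. Corollary 1 still holds in both. For $\sigma<1$, our bound on the number of subscriptions per user no longer applies. Indirect transmission, as in [8], would also require a different balance condition.

## APPENDIX A

*1) Preliminary estimates*

First, $H\gtrsim1$. If somebody subscribes, dropping that subscription loses at most $V'(0)H$, so $H\ge\gamma/V'(0)$. Otherwise all users are isolated, and $H$ is at least the production of an isolated user of talent $\underline a$.

Next, $Z_i(\emptyset)\le Z_i(S)\le Z_i(\emptyset)+|S|H$. Combine (3) and (4) with Jensen's inequality for $(1+t)^{-\sigma}$. Since $H\gtrsim1$, whenever $i$ plays $(y,S)$ we obtain

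$$y^\beta\gtrsim a_i(1+|S|)^{-\sigma}(H+\mu_i)^{-\sigma}.\tag{12}$$

Finally, $Z_i(\emptyset)$ is a sum of independent variables in $[0,H]$. Chernoff's bound gives $\mathbb P(Z_i(\emptyset)<\mu_i/2)\le e^{-\mu_i/(8H)}$. Hence, for $\delta\in(0,1]$,

$$\mathbb EV'(\delta H+Z_i(\emptyset))\le C(\delta H+\mu_i/2)^{-\sigma}+C(\delta H)^{-\sigma}e^{-\mu_i/(8H)}\le C_\delta(H+\mu_i)^{-\sigma}.\tag{13}$$

*2) Proof of Lemma 2*

By (4) and (13), $(\delta H)^\beta\le C_\delta a_i(H+\mu_i)^{-\sigma}$. This is the first claim.

Let $i$ also play $(y',S')$, and put $k=|S'|$. Substituting the first claim into (12) gives

$$y'\ge\eta_\delta H(1+k)^{-\sigma/\beta}.$$

Dropping all $k$ subscriptions is not profitable. By concavity and (3),

$$\gamma k\le V(y'+kH)-V(y')\le C\log\big(1+\eta_\delta^{-1}(1+k)^{1+\sigma/\beta}\big).$$

This bounds $k$ in terms of $\delta$, and the second claim follows. ■

*3) Proof of Lemma 3*

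Let $r$ be a user who plays $H$. By Lemma 2, he always produces at least $\delta_1H$, for a constant $\delta_1>0$. Write $\hat y_j$ for the largest production played by $j$.

Suppose that $i$ plays $(y,S)$, that $j\in S$, and that $y+Z_i(S\setminus\{j\})\ge\delta H$ with probability one. Since dropping $j$ is not profitable, $\gamma\le V'(\delta H)\hat y_j$. As $V'(t)\lesssim1/t$, we get

$$\hat y_j\gtrsim\delta H.\tag{14}$$

Let $R$ consist of $r$ and all users to whom $r$ subscribes with positive probability. By (14) with $i=r$, and Lemma 2, every member of $R$ always produces at least $\delta_2H$, for a constant $\delta_2\in(0,\delta_1]$.

Now take any influencer $j\ne r$, and let $i$ play $(y,S)$ with $j\in S$. If $i\in R$ or $r\in S$, then (14) applies with $\delta=\delta_2$. Otherwise $i\neq r$, and $r$ is never a friend of $i$ when $i$ chooses $S$. Replacing $j$ by $r$ then changes the contents that $i$ receives by at least $\delta_1H-\hat y_j$ in every outcome, at no extra cost. Hence $\hat y_j\ge\delta_1H$.

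In all cases $\hat y_j\gtrsim H$. By Lemma 2, every influencer always produces at least $\eta H$.

Finally, let a user play $k\ge1$ subscriptions. Keeping just one of them guarantees him at least $\eta H$, so

$$\gamma(k-1)\le V(\eta H+kH)-V(\eta H)\lesssim\log(1+k/\eta).$$

Thus $k$ is bounded. ■

*4) Proof of Theorem 1*

(1) We have shown that $T\gtrsim1$. Lemma 2 applies to $r$ and, by Lemma 3, to every influencer. For these users it gives $1+\mu_j/H\lesssim(a_j/T)^{1/\sigma}$, which implies the remaining claims.

(2) For every user, (12) with $y\le H$ and $|S|\le L$ gives $1+\mu_j/H\gtrsim(a_j/T)^{1/\sigma}$. If $a_j\ge KT$ with $K$ large, this yields $\mu_j/H\ge1$ and $\mu_j/H\gtrsim(a_j/T)^{1/\sigma}$. Also $d_j\ge\mu_j/H$. The upper bound comes from Statement (1).

(3) The set $S$ contains an influencer, so $Z_i(S)\ge\eta H$. Then (4) gives $y^\beta\lesssim a_iH^{-\sigma}$.

The matching lower bound follows from (12) once we show $\mu_i\lesssim H$. This is trivial unless $i$ is an influencer. In that case $y\ge\eta H$. Since dropping one subscription is not profitable, (13) gives

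$$\gamma\le H\,\mathbb EV'(\eta H+Z_i(\emptyset))\lesssim H(H+\mu_i)^{-\sigma}.$$

Hence $\mu_i\lesssim H^{1/\sigma}\lesssim H$. Therefore $(y/H)^\beta\asymp a_i/T$, and $y\le H$ implies $a_i\lesssim T$.

(4) If $T$ is large, an ordinary user is neither $r$ nor an influencer, by the proof of Statement (1). Without subscribing he obtains at most $W(A)$. By subscribing to $r$ he can obtain at least $V(\delta_1H)-\gamma$. By Assumption 2, this is larger when $T$ is large. ■

## APPENDIX B

*1) Proof of Theorem 2*

(1) Fix an integer $t$. If $T\le t$, Corollary 1 gives $\sum_{a_j\ge Kt}(a_j/t)^{1/\sigma}\lesssim n$. By the strong law of large numbers, this is almost surely false for large $n$. Hence $T\to\infty$ uniformly over equilibria. Influencers have talent at least $T/K$, so $M/n\to0$. All ordinary users subscribe, by Theorem 1(4).

(2) Put $s=\max(1/\sigma,1/\beta)$. If $T\ge T_0$, then (6) and (7) give

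$$nT^{-1/\beta}\lesssim\sum_{a_j\ge T/K}(a_j/T)^s\le T^{-1/\beta}\sum_{a_j\ge T/K}a_j^s.$$

Thus $n^{-1}\sum_{a_j\ge T/K}a_j^s\ge\eta$. Choose $t\ge T_0$ with $\mathbb E[a^s\mathbf 1\{a\ge t/K\}]<\eta$. Almost surely, for large $n$, every equilibrium has $T\le t$. All users with talent at least $Kt$ are then influencers, and they form a positive fraction of the population.

The last assertion holds because $\rho\le1/(1+\sigma)$ is equivalent to $1/\beta\le1/\sigma$. ■

*2) Proof of Theorem 3*

Put $m=nT^{-\alpha}$, so that $a_j/T\asymp(m/j)^{1/\alpha}$. By Theorem 1, $1\lesssim m\lesssim n$, every influencer has $j\lesssim m$, and every $j\le\eta m$ has $a_j\ge KT$ and is an influencer.

For large $n$ we have $M\ge1$. Indeed, either $T\ge T_0$ and ordinary users subscribe, or $T<T_0$ and $m\asymp n$. Consequently, for every $\rho$,

$$M\asymp m=nT^{-\alpha}.\tag{15}$$

Let $\Phi(M)$ equal $M$, $M\log(2M)$ or $M^q$, according as $q<1$, $q=1$ or $q>1$. The summands in (6) are $\asymp(m/j)^q$. Hence there is a constant $M_0$ such that

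$$B\lesssim\Phi(M),\qquad\text{and}\qquad B\asymp\Phi(M)\ \text{ if }M\ge M_0.\tag{16}$$

We also have

$$B\gtrsim n^{1-p}M^p.\tag{17}$$

For $T\ge T_0$ this follows from (7) and (15). For $T<T_0$ we have $M\asymp n$, and (16) gives $B\gtrsim n$.

The expected number of subscriptions is at least $\theta n$ in the first case and at least $B\gtrsim n$ in the second. It is at most $Ln$ in both.

*The case $p<1$.* The upper bound in (7) is $\lesssim\sum_{i\le n}(m/i)^p\lesssim n^{1-p}M^p$. By (16) and (17), $\Phi(M)\gtrsim n^{1-p}$, so $M\ge M_0$ for large $n$. Therefore

$$\Phi(M)\asymp n^{1-p}M^p.$$

For $q<1$ this gives $M\asymp n$. For $q>1$ it gives $M^{q-p}\asymp n^{1-p}$. For $q=1$ it gives $M(\log 2M)^{1/(1-p)}\asymp n$, which implies $\log M\asymp\log n$ and then the stated order.

*The case $p>1$.* The condition $a_i\le KT$ forces $i\ge\eta m$. So (7) gives

$$B\lesssim\sum_{i\ge\eta m}(m/i)^p\lesssim M.$$

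There is nothing to prove if $M<M_0$, so suppose $M\ge M_0$. Then $\Phi(M)\lesssim M$, which bounds $M$ when $q\ge1$. When $q<1$ and $\sigma>1$, the last part of Corollary 1 gives $M\asymp B\lesssim n^{1-p}M^p$. Thus $(n/M)^{p-1}\lesssim1$, and $M\asymp n$. ■

*3) Proof of Theorem 4*

By Theorem 1(3), a subscribing user produces between $\eta HT^{-1/\beta}$ and $H$. If $\sigma>1$, his talent is below $A_0$, so he produces $\asymp HT^{-1/\beta}$. Moreover, $T^{1/\beta}\asymp(n/M)^p$ by (15). Comparing $d_j$ with $\mu_j$ and using Theorem 1(2), we obtain, for $j\le\eta M$,

$$(M/j)^q\lesssim d_j\lesssim(n/M)^p(M/j)^q.\tag{18}$$

The upper bound is of the exact order if $\sigma>1$. By Theorem 1(1), it is valid for all $j$. Substituting the orders in Theorem 3 proves Statements (1) and (2).

In Statement (3) we have $M\asymp n$. Each $D_j$ is a sum of independent indicators. For a small constant $\eta'$, every $j\le\eta'nk^{-1/q}$ has $d_j\ge8k$, and then $\mathbb P(D_j\ge k)\ge1/2$ by Chebyshev's inequality. For $k\le\eta n^q$ there are $\gtrsim nk^{-1/q}$ such users. This proves the lower bound.

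For the upper bound, fix an integer $s>1/q$. The factorial moments of $D_j$ are at most the corresponding powers of $d_j$, so $\mathbb ED_j^s\lesssim(1+d_j)^s\lesssim(n/j)^{qs}$. Markov's inequality gives

$$\sum_j\mathbb P(D_j\ge k)\lesssim\sum_j\min\{1,(n/j)^{qs}k^{-s}\}\lesssim nk^{-1/q}.\qquad■$$

## APPENDIX C

*1) Proof of Theorem 5, Statements (1) and (2)*

Fix a friendship graph. By (4), a pure equilibrium on this graph satisfies

$$a_i=\frac{y_i^\beta}{V'(y_i+\sum_{j\in N_i}y_j)}\quad\text{for all }i.$$

The right side defines a continuously differentiable map from $(0,\infty)^n$ to $\mathbb R^n$. It sends each null set $\{y_i=y_j\}$ to a null set. There are finitely many graphs and pairs. Hence, for almost every talent vector, productions are distinct in every pure equilibrium.

Assume $n>L+1$, as otherwise the bound is trivial. Let $Q$ be the set of the $L+1$ largest producers. A user $i$ who subscribes outside $Q$ must be a friend of every member of $Q\setminus\{i\}$, since he could otherwise redirect that subscription profitably. He has at most $L$ subscriptions, so either $i\in Q$ or some member of $Q$ subscribes to him. There are at most $(L+1)^2$ such users. Thus

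$$M\le(L+1)+L(L+1)^2\le(L+1)^3.$$

If $\rho<\rho^*$, Theorem 3 shows that the minimum of $M$ over equilibria tends to infinity in probability. Statement (2) follows. ■

*2) Proof of Theorem 5, Statement (3)*

Consider a user of talent $a$ who receives an amount $s$ from others. Let $b_a(s)$ be his optimal production and $U_a(s)$ his utility before link costs. Differentiating $b^\beta=aV'(b+s)$ gives

$$\beta\,\frac{b'}b=(1+b')\frac{V''(b+s)}{V'(b+s)}.$$

Hence $-1<b_a'<0$, and $|b_a'(s)|\lesssim b_a(s)/s$ for $s\ge1$. Also $b_a(0)\sim(\kappa a)^{1/(\sigma+\beta)}$ as $a\to\infty$.

*Step 1: scales.* Let $a_1>a_2$ be the two largest talents, and call the user with talent $a_1$ the hub. Put

$$h_0=b_{a_1}(0),\qquad I=[h_0/2,h_0],\qquad\ell=(A_0V'(h_0/2))^{1/\beta}.$$

Then $b_a(h)\le\ell$ for $a\le A_0$ and $h\in I$. Since $a_1$ is of order $n^{1/\alpha}$ in probability and $p>1$,

$$n\ell/h_0\asymp na_1^{-1/\beta}\to0\quad\text{in probability}.\tag{19}$$

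The ratio $a_2/a_1$ converges in distribution to $(\Gamma_1/\Gamma_2)^{1/\alpha}$, which is almost surely less than $1$. Thus, with probability tending to $1$,

$$b_{a_2}(0)<h_0-n\ell.\tag{20}$$

In Steps 2 and 3 we condition only on the identity of the hub and on $a_1$, with $h_0$ large and $n\ell/h_0$ small. The other talents are then independent, with uniformly bounded density.

*Step 2: the hub's production.* Let $F$ be a set of users with talent at most $A_0$. The map

$$h\mapsto b_{a_1}\Big(\sum_{i\in F}b_{a_i}(h)\Big)$$

is nondecreasing and sends $I$ into $[h_0-n\ell,h_0]\subseteq I$. Its Lipschitz constant is at most $Cn\ell/h_0\le1/2$, so it has a unique fixed point $h(F)$. Adding a user to $F$ lowers the map by an amount in $[0,\ell]$, and therefore lowers $h(F)$ by an amount in $[0,2\ell]$.

*Step 3: the subscribers.* The gain from subscribing to a user who produces $h$ is $G(a,h)=U_a(h)-W(a)-\gamma$. It is negative for $a\ge A_0$. On $[\underline a,A_0]\times I$, the envelope theorem gives

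$$0<\partial_hG\le V'(h_0/2),\qquad\partial_aG=\frac\rho{a^2}\big(b_a(h)^{1+\beta}-b_a(0)^{1+\beta}\big)\le-\eta,$$

where the last inequality holds because $\ell$ is small.

List the users with talent at most $A_0$ in increasing order of talent, and let $F_k$ consist of the first $k$. Choose the largest $k$ for which the $k$th user has $G(a,h(F_k))>0$, with $k=0$ if there is none. Every member of $F_k$ then has a positive gain at $h(F_k)$.

Every other user has a negative gain, unless the next user $j$ on the list has $G(a_j,h(F_k))\ge0$. In that event, maximality of $k$ gives $G(a_j,h(F_{k+1}))\le0$, and so

$$0\le G\big(a_j,\,h(\{i\ne j:a_i<a_j\})\big)\le2\ell V'(h_0/2).\tag{21}$$

Fix a user $j$ and all the other talents. As $a_j$ increases in $[\underline a,A_0]$, the set in (21) grows and its fixed point falls. The middle expression therefore decreases at rate at least $\eta$. Hence (21) confines $a_j$ to an interval of length $\lesssim\ell V'(h_0/2)$. By a union bound over $j$, the exceptional event has probability $\lesssim n\ell/h_0$, which tends to zero by (19).

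*Step 4: verification.* Exclude this event, assume (20), and put $h=h(F_k)$. Let the hub produce $h$. Let each $i\in F_k$ subscribe to him and produce $b_{a_i}(h)$. Let every other user stay isolated and produce $b_{a_i}(0)$.

The hub has talent above $A_0$, so his strategy is his unique best response. For any other user, two or more subscriptions yield less than $V(\infty)-2\gamma$, which is below $V(h)-\gamma$ for large $h$. By (20), a single subscription to the hub is strictly better than a single subscription to anybody else. The sign of $G$ strictly decides between subscribing to the hub and isolation.

The profile is therefore a strict equilibrium. By Assumption 2, ordinary users have $G>0$ for large $h$, so they belong to $F_k$. ■

*3) Proof of Proposition 1*

Theorem 5(3) gives the equilibrium with $M=1$. For the other one, take $\varepsilon\le1/2$ and $\theta=1/4$, so that the constants in Theorem 1 do not depend on $\varepsilon$. Fix $\bar H$ with

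$$\bar H^\beta>A_0V'(0),\qquad\bar T\triangleq\bar H^{\sigma+\beta}>\max(T_0,KA).$$

The game with production capped at $\bar H$ has an equilibrium, as in Lemma 1. The cap never constrains a user of talent below $A_0$. A user of talent at least $A_0$ can still secure $W(A_0)$, so he never subscribes and plays a single production. If that production is below the cap, it is also optimal without the cap, by concavity.

For each user at the cap, lower his talent to

$$a_i'=\bar H^\beta/\,\mathbb EV'(\bar H+Z_i(\emptyset))\in[A_0,a_i].$$

The same profile is an equilibrium of the uncapped game with the lowered talents. If somebody is at the cap, this equilibrium has $T=\bar T$, and Corollary 1 gives

$$n\bar T^{-1/\beta}\lesssim\sum_{a_j>A}(a_j/\bar T)^{1/\sigma}.$$

Since $\alpha\sigma>1$, the right side is at most $C\varepsilon n$ with probability tending to $1$. This is a contradiction for small $\varepsilon$.

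Thus nobody is at the cap, and the profile is an equilibrium of the original game with $T<\bar T$. All users with talent at least $K\bar T$ are influencers, and they form a positive fraction of the population. ■

## APPENDIX D

*1) Proof of Theorem 6*

(1) Put $Y=(na_1)^\rho$. The most talented user can produce $Y$ at cost $\rho n$. If everybody else subscribes to him and produces nothing, welfare per user is at least $V(Y)-\rho-\gamma$.

Conversely, take any pure profile with largest production $sY$ and an average of $k$ subscriptions per user. Average consumption is at most $(1+2k)sY$, and the total production cost is at least $\rho s^{1/\rho}n$. By concavity and (3), welfare per user is at most

$$V(Y)+C\log\big((1+2k)(1+s)\big)-\rho s^{1/\rho}-\gamma k\le V(Y)+O(1).$$

The bound extends to mixed profiles by averaging.

In an equilibrium, every user other than $r$ can secure $V(\delta_1H)-\gamma=V(H)-O(1)$, and $r$ can secure $0$. To bound $r$'s utility more precisely, note that (3) and (4) bound the cost of any played production $y$ by $\rho yV'(y)=O(1)$. Since $r$ plays $H$ with at most $L$ subscriptions, he also obtains at least $V(H)-O(1)$.

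By (5), $\sum_j\mu_j\le LnH$, so average expected consumption is at most $(2L+1)H$. By concavity, welfare per user is at most $V((2L+1)H)=V(H)+O(1)$.

(2) For $\sigma=1$ we have $H=T^\rho$. By (15), $H\asymp(n/M)^{\rho/\alpha}$, while $Y\asymp n^{\rho(1+\alpha)/\alpha}$. Since $V(t)\sim\kappa\log t$, Statement (1) gives (11). ■
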